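# How Many Optimal Joint Actions Can EAQR Tolerate? Sharp Thresholds in Random Cooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stability theorem of Zhang and Wang for the multiagent Q-learning algorithm EAQR covers games whose optimal joint actions share no component action. We determine how many optimal joint actions the continuous-time model of EAQR can handle in a typical game. The number $n$ of agents grows, the number of actions and the exploration rate $\varepsilon$ are fixed, and about $e^{Rn}$ randomly chosen joint actions are optimal. The agents draw their initial Q-values independently from a common density, which satisfies a moment condition and, if $\varepsilon=0$, is supported away from zero. The outcome changes at one explicit rate, the mean relative entropy of an initial strategy with respect to uniform play. Below this rate, the model selects an optimal joint action with high probability. Above it, with high probability, the model never does appreciably better than uniform play and selects a nonoptimal joint action. Adding optimal joint actions can therefore destroy learning. We also find the best rate attainable by initial values that are independent of the game and, for $\varepsilon>0$, the rate beyond which every initial value fails. For $\varepsilon>0$ and large batches, the failure to improve on uniform play extends to the sampled algorithm for exponentially many batches.

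## 1. Introduction

Agents that cannot observe one another's actions have difficulty agreeing on one of several optimal joint actions [1]. One remedy is to record how often each action has produced the maximal reward [2, 3]. The algorithm EAQR of Zhang and Wang [4] uses this frequency as its Q-value and, apart from uniform exploration, plays each action in proportion to it.

Theorem 1 of [4] concerns at least three agents without exploration. If no two optimal joint actions share a component action, then they are the only stable critical points of the model of EAQR. With $q$ actions per agent, this hypothesis allows at most $q$ optimal joint actions. The same paper gives two-player games with several optima in which EAQR can fail. Later algorithms of this family have also been studied through the stability of critical points [5, 6], as have value factorization methods [7]. Stability does not tell us which point is reached from the initial values, and we show that this distinction decides the outcome in large games.

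The closest results known to us concern associative memories. Demircigil et al. [8] proved that a network with exponential interactions can store exponentially many random patterns and repair random corruptions of them. Lucibello and Mézard [9] used Derrida's random energy model [10] to derive exact retrieval thresholds and one-step basins for a continuous network. They note that following a trajectory in time lies beyond their method. We borrow the random energy viewpoint from [9], and our Theorem 4 is the counterpart for EAQR of their threshold for a typical pattern. Theorems 1 and 3 follow the whole trajectory from a starting point that is independent of the optimal joint actions.

The first contribution of this paper is a lower bound. If the rate of a random game exceeds the relative entropy per agent of the initial strategies, the model of EAQR fails with high probability. The second contribution is a matching convergence theorem for random initial values satisfying Assumption A below. For example, take two actions and initial Q-values uniform on $(0,1)$. With high probability, the model fails on a random game with $1.139^n$ optimal joint actions for each fixed $\varepsilon<1$, and it succeeds with $1.138^n$ for each sufficiently small fixed $\varepsilon>0$. The third contribution is the exact extent to which other initial values can move this threshold.

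Section 2 defines the model and the games. Section 3 proves the lower bound, and Section 4 proves the convergence theorem. Section 5 examines four cases of initial values. Section 6 concludes.

## 2. Preliminaries of EAQR and Random Cooperative Games

### 2.1. The Model of EAQR

Each of $n$ agents has the action set $A=\{1,\dots,q\}$, where $q\ge2$. Rewards are deterministic, and $\mathcal O\subseteq A^n$ is the set of optimal joint actions. Fix $\varepsilon\in[0,1)$, and put $\theta=1-\varepsilon$ and $p=\theta+\varepsilon/q$. Agent $i$ plays action $a$ with probability

$$x^i_a=\theta\frac{Q^i_a}{\sum_bQ^i_b}+\frac{\varepsilon}{q}\le p. \tag{1}$$

For any profile $x$ of mixed strategies, write $x(v)=\prod_ix^i_{v_i}$. The probability of optimal play is $F(x)=\sum_{v\in\mathcal O}x(v)$. When agent $i$ plays $a$, this probability becomes

$$f^i_a(x)=\sum_{v\in\mathcal O:\,v_i=a}\ \prod_{j\ne i}x^j_{v_j}.$$

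Thus $F=\sum_ax^i_af^i_a$ for every $i$.

The algorithm plays a batch of $N_s$ games with fixed strategies. It estimates $f^i_a$ by the fraction $\hat f^i_a$ of the uses of $a$ that earned the largest reward seen so far, and replaces $Q^i_a$ by $(1-\alpha)Q^i_a+\alpha\hat f^i_a$. The *model of EAQR* is equation (6) of [4]:

$$\dot Q^i_a=f^i_a(x)-Q^i_a,\qquad\text{that is,}\qquad Q^i_a(t)=e^{-t}Q^i_a(0)+\int_0^te^{s-t}f^i_a(x(s))\,ds. \tag{2}$$

Initial Q-values are always positive, so solutions stay positive and exist for all time. A trajectory *selects* $v$ if, for all large $t$ and every $i$, the action $v_i$ is the unique maximizer of $Q^i(t)$. In other words, $v$ is its eventual greedy joint action.

### 2.2. Random Cooperative Games

Fix $0<R<\ln q$, and put $M=e^{Rn}$ and $\rho=Mq^{-n}$. In a *random game of rate $R$*, each joint action belongs to $\mathcal O$ independently with probability $\rho$. The other joint actions receive arbitrary smaller rewards. The uniform profile, denoted by $u$, plays optimally with probability about $\rho$.

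"With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. We write $\|\cdot\|$ for the maximum norm. The letters $C$ and $\kappa$ denote positive constants that do not depend on $n$ and may change between occurrences.

The relative entropies of a strategy and of a profile with respect to uniform play are

$$d(x^i)=\sum_ax^i_a\ln(qx^i_a),\qquad D(x)=\sum_id(x^i).$$

The function $d$ is convex and takes values in $[0,\ln q]$.

### 2.3. Probability Inequalities

We use four classical inequalities [11, 12]. Let $X$ be a sum of $m$ independent variables with values in $[0,B]$.

- *Chernoff:* $P(|X-EX|>y\,EX)\le2\exp(-y^2EX/(3B))$ for $0<y\le1$.
- *Hoeffding:* $P(|X-EX|>y)\le2\exp(-2y^2/(mB^2))$ for $y>0$.
- *Berry–Esseen:* the distribution function of $X$ differs from the normal one with the same mean and variance by at most $CB/\sqrt{\operatorname{Var}X}$.
- *Esseen:* any real random variable with characteristic function $\varphi$ lies in a given interval of length $\chi$ with probability at most $C\chi\int_{-1/\chi}^{1/\chi}|\varphi(s)|\,ds$.

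The constants in the last two inequalities are absolute.

## 3. Dynamics of EAQR above the Threshold

We first control the frequencies near a fixed profile. Let

$$G(x)=\frac{F(x)}\rho-1=\sum_{v\in A^n}x(v)\left(\frac{\mathbf 1[v\in\mathcal O]}\rho-1\right).$$

For a profile $z$, a set $J$ of agents not containing $i$, and $b\in A^J$, let $z[i,a;J,b]$ be obtained from $z$ by making agent $i$ play $a$ and the agents in $J$ play $b$. Put $h=1/(2nq^2)$ and

$$\Sigma_{ia}(z)=\sum_{J\not\ni i}\ \sum_{b\in A^J}h^{|J|}\,\bigl|G(z[i,a;J,b])\bigr|. \tag{3}$$

There are at most $(nq)^k$ terms with $|J|=k$, so their weights total at most $(2q)^{-k}$.

The sum defining $G$ is linear in each strategy. Writing $x^j=z^j+(x^j-z^j)$ and expanding shows that, whenever $\|x-z\|\le h$,

$$\left|\frac{f^i_a(x)}\rho-1\right|\le\Sigma_{ia}(z),\qquad\frac{|f^i_a(x)-f^i_a(z)|}\rho\le\frac{\|x-z\|}h\,\Sigma_{ia}(z). \tag{4}$$

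**Lemma 1.** *In a random game of rate $R$, w.h.p. there is a joint action $v^*\notin\mathcal O$ that is selected by every trajectory satisfying $\|x(t)-u\|\le n^{-6}$ for all large $t$.*

*Proof.* If $|J|=k$, then $E\,G(u[i,a;J,b])^2\le q^{k+1}/M$. Hence $E\,\Sigma_{ia}(u)\le2\sqrt{q/M}$. By Markov's inequality, w.h.p. $\Sigma_{ia}(u)\le n^2/\sqrt M$ for all $i,a$. Then (4) gives

$$|f^i_a(x)-f^i_a(u)|\le\frac{2q^2\rho}{n^3\sqrt M}\qquad\text{if }\|x-u\|\le n^{-6}. \tag{5}$$

Let $N_{ia}$ count the $v\in\mathcal O$ with $v_i=a$, so that $f^i_a(u)=q\rho N_{ia}/M$. For fixed $i$, these counts are independent binomial variables with variance $(1-\rho)M/q$. By the Berry–Esseen inequality, two of them lie within $n^{-2}\sqrt M$ of each other with probability $O(n^{-2})$. W.h.p. this happens for no agent.

Let $v^*_i$ maximize $N_{ia}$. At $u$, its frequency exceeds those of the other actions by at least $q\rho/(n^2\sqrt M)$. By (5), at least half of this gap remains throughout the ball of radius $n^{-6}$. By (2), a trajectory that eventually stays in this ball selects $v^*$.

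It remains to show that $v^*\notin\mathcal O$. Let $B_v$ be the event that, for every $i$, the action $v_i$ is strictly the most frequent $i$th component in $\mathcal O\setminus\{v\}$. The margins above exceed one, so $v^*\in\mathcal O$ implies $B_{v^*}$. Each $B_v$ is independent of $\{v\in\mathcal O\}$, and the events $B_v\cap\{v\notin\mathcal O\}$ are pairwise disjoint. Therefore

$$\sum_vP(B_v,\ v\in\mathcal O)=\frac\rho{1-\rho}\sum_vP(B_v,\ v\notin\mathcal O)\le\frac\rho{1-\rho}\to0.\qquad\square$$

**Theorem 1.** *Fix $\varepsilon\in[0,1)$ and $\delta>0$. In a random game of rate $R$, let the initial Q-values be independent of the game and satisfy $D(x(0))\le(R-\delta)n$. There is $\kappa>0$ such that, w.h.p., the model of EAQR satisfies*

$$\sup_{t\ge0}\left|\frac{F(x(t))}\rho-1\right|\le e^{-\kappa n},\qquad\limsup_{t\to\infty}\|x(t)-u\|\le4e^{-\kappa n},$$

*and selects a joint action that is not optimal.*

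*Proof.* We condition on the initial values. All estimates below are uniform in them.

*Step 1: one profile.* This step is the truncation argument behind the soft covering lemma of information theory [13, 14]. Let $z$ be a fixed profile with $D(z)\le(R-\delta/2)n$, and draw $v$ from $z$. The variables $X_i=-\ln z^i_{v_i}$ are independent and nonnegative, with

$$EX_i^2\le q,\qquad\sum_iEX_i=n\ln q-D(z)\ge\ln(1/\rho)+\delta n/2.$$

Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, we have $Ee^{-s(X_i-EX_i)}\le e^{qs^2/2}$ for $s\ge0$. Taking $s=\delta/(4q)$ shows that the joint actions with $z(v)>\rho e^{-\delta n/4}$ have total $z$-mass at most $e^{-\delta^2n/(32q)}$.

These joint actions contribute at most twice that amount to $E|G(z)|$. The remaining part of $G(z)$ has mean zero and variance at most $\sum z(v)^2/\rho\le e^{-\delta n/4}$, where the sum runs over the remaining $v$. Thus

$$E|G(z)|\le2e^{-\delta^2n/(32q)}+e^{-\delta n/8}. \tag{6}$$

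*Step 2: a neighborhood.* Suppose $D(z)\le(R-\delta)n$. Fixing the actions of $k+1$ agents raises $D$ by at most $(k+1)\ln q$. Apply (6) to the terms of (3) with $(|J|+1)\ln q\le\delta n/2$. The other terms have exponentially small total weight and satisfy $E|G|\le2$. Hence, for some $\kappa=\kappa(q,\delta)>0$ and all large $n$,

$$E\,\Sigma_{ia}(z)\le\omega^2,\qquad\text{where }\omega=e^{-\kappa n}. \tag{7}$$

*Step 3: a reference path.* Let $\bar Q^i_a(t)=e^{-t}Q^i_a(0)+(1-e^{-t})\rho$, and let $\bar x(t)$ be the corresponding profile (1). This path does not depend on $\mathcal O$. It has the form

$$\bar x^i(t)=\lambda_i(t)x^i(0)+(1-\lambda_i(t))u^i,$$

where each $\lambda_i$ decreases from 1 to 0. By convexity, $D(\bar x(t))\le(R-\delta)n$ for all $t\in[0,\infty]$.

Mark the $O(n^2)$ points of the path at which $\sum_i\lambda_i$ is a multiple of $h/2$. By monotonicity, every point of the path is within $h/2$ of a marked point. Apply (7) and Markov's inequality at the marked points, and then (4). W.h.p.,

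$$|f^i_a(x)/\rho-1|\le\omega\quad\text{for all }i,a\text{ and all profiles }x\text{ within }h/2\text{ of the path.} \tag{8}$$

*Step 4: the trajectory.* Suppose $\|x(s)-\bar x(s)\|\le h/2$ for $s\le t$. By (2) and (8), every ratio $Q^i_a(t)/\bar Q^i_a(t)$ lies in $[1-\omega,1+\omega]$. Then (1) gives $\|x(t)-\bar x(t)\|\le4\omega<h/2$. By continuity, this bound holds for all $t$.

The two displayed claims follow from (8) and $\bar x(t)\to u$. Lemma 1 gives the last claim. $\square$

Lowering the exploration rate afterwards does not help. Eventually all Q-values lie in $[(1-2\omega)\rho,(1+2\omega)\rho]$. In this box, $\|x-u\|\le8\omega$ for every exploration rate, so (8) keeps the trajectory in the box.

The lower bound also applies to the algorithm itself when a batch contains enough optimal plays to estimate the frequencies.

**Theorem 2.** *Assume the hypotheses of Theorem 1, with $\varepsilon>0$. Run the sampled algorithm with $N_s\ge n^3/\rho$ and any sequence of learning rates $\alpha_k\in(0,1)$ common to all agents. There is $\kappa>0$ such that, w.h.p., $|F(x)/\rho-1|\le e^{-\kappa n}$ in each of the first $e^{\kappa n}$ batches.*

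*Proof.* Fix a game satisfying (8), and consider a batch whose profile is within $h/2$ of the path. The number of uses of an action, and the number of its uses that earn the optimal reward, are binomial with means at least $\varepsilon n^3/(2q)$. By the Chernoff bound, all these counts have relative error at most $h/40$, except with probability at most $4nq\,e^{-\kappa' n}$ for a constant $\kappa'>0$. In that case the optimal reward has been seen, and $|\hat f^i_a/\rho-1|\le h/10$ for all $i,a$.

Suppose this holds for the first $k$ batches, and define $t$ by $e^{-t}=\prod_{j\le k}(1-\alpha_j)$. Each Q-value is then within relative error $h/10$ of $\bar Q^i_a(t)$. The next profile is therefore within $4h/10$ of the path. Induction, a union bound over $e^{\kappa'n/2}$ batches, and (8) finish the proof. $\square$

## 4. Dynamics of EAQR below the Threshold

**Assumption A.** The vectors $Q^i(0)$ are independent of one another and of the game. They have a common density on $(0,1)^q$ that does not depend on $n$, and $E[1/\sum_aQ^1_a(0)]<\infty$. If $\varepsilon=0$, their entries are also at least some constant $\ell_0>0$.

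Define

$$R_1=E\,d(x^1(0)).$$

If the density is symmetric in the actions, $R_1$ is the mutual information between an agent's initial Q-values and its first action. By the law of large numbers, the conclusion of Theorem 1 holds whenever $R>R_1$. The next theorem shows that this bound is exact.

**Theorem 3.** *Fix $\varepsilon\in[0,1)$, suppose Assumption A holds, and let $0<R<R_1$. In a random game of rate $R$, w.h.p. the model of EAQR selects the optimal joint action $c$ that is most probable under the initial profile. Moreover, for some $\kappa>0$, w.h.p.*

$$\limsup_{t\to\infty}\ \sum_{a\ne c_i}\frac{Q^i_a(t)}{Q^i_{c_i}(t)}\le e^{-\kappa n}\qquad\text{for every }i. \tag{9}$$

*If $\varepsilon=0$, then w.h.p. $x(t)$ converges to the pure joint strategy $c$.*

*Proof.* We show that $c$ starts with a small lead, that this lead grows quickly, and that a large lead is never lost.

*Step 1: a change of time.* Assume $\mathcal O\ne\emptyset$, which holds w.h.p. Put

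$$W=e^tQ,\qquad S_i=\sum_aW^i_a,\qquad\tau=\int_0^te^sF(x(s))\,ds.$$

Rule (1) gives the same profile for $W$ as for $Q$. Let $\mu(v)=x(v)/F(x)$ for $v\in\mathcal O$. Then (2) becomes

$$\frac{dW^i_a}{d\tau}=g^i_a,\qquad g^i_a=\frac{f^i_a}F=\frac{\mu\{v:v_i=a\}}{x^i_a},\qquad\sum_ax^i_ag^i_a=1. \tag{10}$$

The new time tends to infinity. Indeed, $g^i_a\le S_i/(\theta W^i_a(0))$. If $\tau$ stayed bounded, so would each $S_i$. Then $x$ and $F$ would stay bounded away from zero, contradicting the definition of $\tau$. From now on, all quantities are functions of $\tau$.

Let $\xi=\varepsilon/q$ if $\varepsilon>0$, and $\xi=\ell_0/(2q)$ if $\varepsilon=0$. While $S_i\le2q$, we have $x^i_a\ge\xi$ and hence $g^i_a\le1/\xi$. Since $S_i(0)<q$,

$$x^i_a\ge\xi\quad\text{and}\quad S_i\le2q\qquad\text{for }0\le\tau\le\xi. \tag{11}$$

We now fix three constants. Choose $\gamma>0$ so small that $\rho$ times the size of a Hamming ball of radius $3\gamma n$ is exponentially small. Choose $\ell>0$ with $P(\min_aQ^1_a(0)<\ell)<\gamma$, and call an agent *regular* if all its initial values are at least $\ell$. Let $H=1+E[1/S_1(0)]$.

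Regard the initial vectors as one infinite sequence. By the strong law of large numbers, almost surely at most $\gamma n$ of the first $n$ agents are irregular for all large $n$, and

$$\frac1n\sum_i\frac1{S_i(0)}\le H\ \text{ for large }n,\qquad\frac1n\sum_i\frac{\mathbf 1[S_i(0)<n^{-1/4}]}{S_i(0)}\to0. \tag{12}$$

We condition on a sequence for which these statements, and the other uses of the strong law in Step 2, are valid. It suffices to show that the conditional probability of the conclusion tends to one.

*Step 2: the initial lead.* In this step $x$ means $x(0)$. The estimates describe the condensed phase of a random energy model [10]. We obtain them by exponential tilting, as in [15].

For $\beta\in[0,1]$, let $\tilde x$ be the profile with $\tilde x^i_a$ proportional to $(x^i_a)^\beta$. The unconditional mean $E\,d(\tilde x^1)$ is continuous in $\beta$. It equals 0 at $\beta=0$ and $R_1$ at $\beta=1$. Choose $0<\beta_0<\beta_1<1$ at which it is below and above $R$, respectively. By the strong law and continuity, for large $n$ there is $\beta\in[\beta_0,\beta_1]$ with

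$$D(\tilde x)=Rn-\tfrac12\ln n.$$

Fix this $\beta$. Let $U(v)$ be $\ln x(v)$ minus its mean under $\tilde x$. Then $\ln(q^n\tilde x(v))=D(\tilde x)+\beta U(v)$, so

$$\rho=\sqrt n\,\tilde x(v)\,e^{-\beta U(v)}\qquad\text{for every }v. \tag{13}$$

Under $\tilde x$, the variable $U$ is a centered sum of independent, uniformly bounded terms. Put $\Delta_i=\ln(x^i_1/x^i_2)$. The $\Delta_i$ are bounded, and their common law has no atoms by Assumption A. Since $\tilde x^i_a\ge\xi/q$, the variance of $U$ is at least $(\xi/q)^2\sum_i\Delta_i^2$. It therefore lies between $\kappa n$ and $Cn$.

The squared modulus of the characteristic function of the $i$th term is at most $1-2\tilde x^i_1\tilde x^i_2(1-\cos s\Delta_i)$. Thus the characteristic function of $U$ satisfies

$$|\varphi(s)|\le\exp\Bigl(-(\xi/q)^2\sum_i(1-\cos s\Delta_i)\Bigr).$$

On a small fixed interval around zero, this is at most $e^{-\kappa ns^2}$. The averages $n^{-1}\sum_i(1-\cos s\Delta_i)$ are uniformly Lipschitz in $s$, so the strong law holds for them uniformly on compact sets. Their limit is continuous, and it is positive for $s\ne0$.

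Hence, for each fixed $\chi\in(0,1]$ and all large $n$, we have $\int_{-1/\chi}^{1/\chi}|\varphi|\le C/\sqrt n$, with $C$ independent of $\chi$.

Let $\Lambda(I)$ be the expected number of $v\in\mathcal O$ with $U(v)\in I$. Combine (13) with the Esseen and Berry–Esseen inequalities, respectively. For fixed $\chi$ and $L>0$, all large $n$, and all real $y$,

$$\Lambda([y,y+\chi])\le C\chi e^{-\beta y},\qquad\Lambda([-L,0])\ge\kappa L-C. \tag{14}$$

The constants do not depend on $\chi$, $L$, or $y$. Summing the first bound over unit intervals gives

$$\Lambda([y,\infty))\le Ce^{-\beta y},\qquad E\sum_{v\in\mathcal O:\,U(v)\le y}e^{U(v)}\le Ce^{(1-\beta)y}. \tag{15}$$

Let $c$ maximize $U$ on $\mathcal O$. At any time, write

$$Z_v=\frac{x(v)}{x(c)},\qquad Z=\sum_{v\in\mathcal O\setminus\{c\}}Z_v.$$

Call $v\in\mathcal O$ a *leader* if $U(v)\ge-\ln n$.

Fix $\delta>0$. An interval $I$ contains no value $U(v)$ with $v\in\mathcal O$ with probability at most $e^{-\Lambda(I)}$. By (14) and (15), we can choose $L$ so that $|U(c)|\le L$ with probability at least $1-\delta/4$.

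Next consider pairs of distinct $v,w\in\mathcal O$ with $|U(w)|\le L$ and $U(w)-\chi\le U(v)\le U(w)$. By independence, their expected number is at most $Ce^{2L}\chi$. Choose $\chi$ to make this less than $\delta/4$.

Finally, apply Markov's inequality to the second bound in (15), with $y=L$ and with $y=-\ln n$. We obtain a constant $Z_0\ge1$ such that, for large $n$ and with probability at least $1-\delta$, the joint action $c$ is a leader and

$$\max_{v\in\mathcal O\setminus\{c\}}Z_v(0)\le e^{-\chi},\qquad Z(0)\le Z_0,\qquad\sum_{v\in\mathcal O\text{ not a leader}}Z_v(0)\le n^{-(1-\beta_1)/2}. \tag{16}$$

By (13), we also have

$$\rho\le n^{3/2}\tilde x(v)\qquad\text{whenever }U(v)\ge-\ln n. \tag{17}$$

The expected number of leaders is thus at most $n^{3/2}$. By the choice of $\gamma$, w.h.p. no leader is within distance $3\gamma n$ of another optimal joint action. We may therefore assume that

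$$\text{every }v\in\mathcal O\setminus\{c\}\text{ differs from }c\text{ at }2\gamma n\text{ or more regular agents.} \tag{18}$$

*Step 3: the lead grows.* Put

$$\kappa_1=\frac{\gamma\theta\ell}{4q(2q+1)},\qquad\text{and fix }\zeta\in(0,\tfrac12)\text{ with }\ \frac{2\zeta}\xi\Bigl(1+\frac H\xi\Bigr)\le\kappa_1.$$

We show that $Z(T/n)\le\xi\zeta$ for a suitable constant $T$.

Let $V^i_a=S_ix^i_a=\theta W^i_a+\varepsilon S_i/q$. By (10),

$$\frac d{d\tau}\ln V^i_a=\sum_{w\in\mathcal O}\mu(w)k_i(a,w_i),\qquad k_i(a,b)=\frac{\theta\mathbf 1[a=b]+\varepsilon/q}{S_ix^i_ax^i_b}.$$

Set $K(v,w)=n^{-1}\sum_ik_i(v_i,w_i)$. Since $Z_v=\prod_iV^i_{v_i}/V^i_{c_i}$,

$$\frac1n\frac d{d\tau}\ln Z_v=\sum_{w\in\mathcal O}\mu(w)\,[K(v,w)-K(c,w)]. \tag{19}$$

Let $T$ be fixed and $\tau\le T/n$. By (11) and (12), $0\le K\le H/\xi^2$. Each $Z_v$ therefore grows by at most the factor $e^{HT/\xi^2}$. As $\mu(v)\le Z_v$, the nonleaders keep total $\mu$-mass $o(1)$, by (16).

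Let $\bar K$ be $K$ at time zero, with the agents satisfying $S_i(0)<n^{-1/4}$ omitted from the sum. For every retained agent, $S_i$ and $V^i_a$ change by a factor $1+O(n^{-3/4})$ up to time $T/n$. The omitted agents contribute $o(1)$ to $K$, by (12). Thus $K=\bar K+o(1)$, uniformly in $v$, $w$, and $\tau\le T/n$.

Draw $v,w$ independently from $\tilde x$, and let $K_=$ and $K_{\ne}$ be the means of $\bar K(v,v)$ and $\bar K(v,w)$. Both variables are sums of independent terms in $[0,\xi^{-2}n^{-3/4}]$. By Hoeffding's inequality, each deviates from its mean by more than $n^{-1/8}$ with probability at most $2\exp(-2\xi^4n^{1/4})$.

By (17), the expected number of leaders, or of pairs of distinct leaders, showing such a deviation is at most $n^3$ times this probability. So w.h.p., uniformly over leaders $v\ne w$ and over $\tau\le T/n$,

$$K(v,v)=K_=+o(1),\qquad K(v,w)=K_{\ne}+o(1). \tag{20}$$

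Rule (1) implies

$$\frac p{x^i_{c_i}}\ge1,\qquad\frac{\varepsilon}{qx^i_a}\le1-\frac{\theta W^i_a}{S_i}. \tag{21}$$

Consequently, for $a\ne c_i$,

$$k_i(c_i,c_i)-k_i(a,c_i)=\frac1{S_ix^i_{c_i}}\left(\frac p{x^i_{c_i}}-\frac\varepsilon{qx^i_a}\right)\ge\frac{\theta W^i_a}{S_i^2}.$$

At time zero, this is at least $\theta\ell/q^2$ for a regular agent. If a leader $v\ne c$ exists, (18) and (20) now give $K_=-K_{\ne}\ge\kappa_0:=\gamma\theta\ell/q^2$ for large $n$. For every such leader, (19) yields

$$\frac1n\frac d{d\tau}\ln Z_v=-(K_=-K_{\ne})\frac{1-Z_v}{1+Z}+o(1).$$

Whenever all these leaders satisfy $Z_v\le Z_v(0)$, we have $Z\le Z_0+1$. By (16), the right side is then at most $-\lambda$, where

$$\lambda=\frac{\kappa_0(1-e^{-\chi})}{2(Z_0+2)}.$$

The inequalities $Z_v\le Z_v(0)$ therefore persist up to time $T/n$.

Take $T=\lambda^{-1}\ln(2Z_0/(\xi\zeta))$ and $\tau_1=T/n$. At time $\tau_1$, the leaders contribute at most $\xi\zeta/2$ to $Z$, and the nonleaders contribute $o(1)$. Hence $Z(\tau_1)\le\xi\zeta$ for large $n$.

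*Step 4: the lead is permanent.* Define

$$r^i_a=\frac{x^i_a}{x^i_{c_i}},\qquad Y_i=\sum_{v\in\mathcal O\setminus\{c\}}\ \prod_{j\ne i}r^j_{v_j}.$$

By (11), $Y_i(\tau_1)\le Z(\tau_1)/\xi\le\zeta$. The definition of $f$ gives

$$\sum_{a\ne c_i}f^i_a\le Y_if^i_{c_i}, \tag{22}$$

and the same inequality holds for $g$.

Suppose that $Y_i\le2\zeta$ for all $i$ on $[\tau_1,\tau_1+\sigma]$. Then $g^i_{c_i}$ is the largest entry of $g^i$, so $V^i_{c_i}$ receives at least a $1/q$ share of the increase of $S_i=\sum_aV^i_a$. Since $\xi\le1/q$, the bound $x^i_{c_i}\ge\xi$ persists. By (10), $1\le g^i_{c_i}\le1/\xi$.

Thus $W^i_{c_i}$ increases over this interval by some $m_i\in[\sigma,\sigma/\xi]$. Accordingly, $V^i_{c_i}$ increases by at least $pm_i$. By (22), each other $V^i_a$ increases by at most $(\varepsilon/q+2\zeta)m_i$.

Put $y_i=m_i/S_i(\tau_1)$, and use (11) and (21) at time $\tau_1$. The value $V^i_{c_i}$ is multiplied by at least $1+y_i$. For $a\ne c_i$, the value $V^i_a$ is multiplied by at most

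$$1+y_i\left(1-\frac{\theta Q^i_a(0)}{2q}+\frac{2\zeta}\xi\right).$$

Taking the quotient and using $\ln(1+y)\le y$, we obtain

$$\ln\frac{r^i_a(\tau_1+\sigma)}{r^i_a(\tau_1)}\le\frac{y_i}{1+y_i}\left(\frac{2\zeta}\xi-\frac{\theta Q^i_a(0)}{2q}\right). \tag{23}$$

With $\bar\sigma=\min(\sigma,1)$, the bounds on $m_i$ give

$$\frac{\bar\sigma}{2q+1}\le\frac{y_i}{1+y_i}\le\bar\sigma\left(1+\frac1{\xi S_i(0)}\right).$$

By (18), each product in $Y_i$ contains at least $\gamma n$ regular agents $j$ with $v_j\ne c_j$. Sum (23) over all $j\neq i$ with $v_j\ne c_j$, and use (12). The logarithm of the product changes by at most $n\bar\sigma(\kappa_1-2\kappa_1)$. Hence

$$Y_i(\tau_1+\sigma)\le\zeta e^{-\kappa_1n\bar\sigma}. \tag{24}$$

This is strictly less than $2\zeta$. By continuity, (24) holds for all $\sigma\ge0$.

Since $W^i_{c_i}\to\infty$, integrating (22) for $g$ gives

$$\limsup_{\tau\to\infty}\sum_{a\ne c_i}\frac{W^i_a}{W^i_{c_i}}\le\limsup_{\tau\to\infty}Y_i\le e^{-\kappa_1n}. \tag{25}$$

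This proves (9), and the trajectory selects $c$.

If $\varepsilon=0$, then $r^i_a=W^i_a/W^i_{c_i}$. Let $r^*$ be the upper limit of $\max_{i,\,a\ne c_i}r^i_a$. By (25) and (18), both $r^*\le e^{-\kappa_1n}$ and $r^*\le q^n(r^*)^{\gamma n}$ hold. For large $n$ they force $r^*=0$, so $x$ converges to $c$.

These conclusions hold with probability at least $1-\delta-o(1)$. The number $\delta$ was arbitrary, and $\kappa_1$ does not depend on it. $\square$

## 5. Dynamics of EAQR under Different Initial Values

**Case 1.** Each agent gives all its actions the same initial Q-value.

Here $D(x(0))=0$. By Theorem 1, the model fails w.h.p. at every rate $R\in(0,\ln q)$.

**Case 2.** The initial Q-values are independent and uniform on $(0,1)$.

Assumption A holds for every $\varepsilon>0$, because the reciprocal of a sum of two independent uniform variables has mean $2\ln2$. Hence $R_1$ is the exact threshold.

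For $q=2$, the ratio $r$ of the smaller initial value to the larger one is uniform on $(0,1)$. Expanding $d$ in a power series gives

$$R_1=\sum_{k\ge1}\frac{(1-\varepsilon)^{2k}}{2k(2k-1)}\int_0^1\left(\frac{1-r}{1+r}\right)^{2k}dr.$$

This is continuous and decreasing in $\varepsilon$. At $\varepsilon=0$ it equals

$$\ln2-\int_0^1\left[\ln(1+r)-\frac{r\ln r}{1+r}\right]dr=\frac{\pi^2}{12}-\ln2\approx0.12932.$$

This number lies between $\ln1.138$ and $\ln1.139$, which proves the example in Section 1.

Two random games with rates $R<R_1<R'$ can be coupled so that every optimal joint action of the first is optimal in the second. For $\varepsilon>0$, the same initial values then succeed in the first game and fail in the second, w.h.p.

**Case 3.** The initial Q-values are arbitrary but independent of the game.

By (1) and convexity, $d(x^i)$ is at most its value at the strategy $(p,\varepsilon/q,\dots,\varepsilon/q)$. With $0\ln0=0$, this value is

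$$R_2=p\ln(qp)+(1-p)\ln\varepsilon.$$

It is the Shannon capacity of the channel that replaces an action by a uniform one with probability $\varepsilon$. If $R>R_2$, Theorem 1 shows that each such initialization fails w.h.p., even if the agents correlate their initial values.

Conversely, let each $Q^i(0)$ be independent and uniform on $(1/2,1)\times(\ell_0,2\ell_0)^{q-1}$. Assumption A holds, and $R_1\to R_2$ as $\ell_0\to0$. By Theorem 3, each rate $R<R_2$ is handled by a suitable $\ell_0$.

**Case 4.** The initial Q-values may depend on the game.

For $\varepsilon>0$, the exact limit is now $R_3=\ln(qp)$.

**Theorem 4.** *Fix $\varepsilon\in(0,1)$, and consider the model of EAQR in a random game of rate $R$.*

*(a) If $R>R_3$, then w.h.p. all trajectories select the same nonoptimal joint action.*

*(b) If $R<R_3$, then w.h.p. all but a fraction $o(1)$ of the $c\in\mathcal O$ are selected from every initial value in the open cone*

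$$\mathcal B_c=\Bigl\{Q>0:\ \sum_{a\ne c_i}Q^i_a<Q^i_{c_i}/n\ \text{ for all }i\Bigr\}.$$

*Proof.* (a) Put $\delta=R-R_3$ and $\omega=e^{-\delta n/4}$. All profiles of the form (1) lie in the product of the simplices $\{x^i:\min_ax^i_a\ge\varepsilon/q\}$, which has $q^n$ vertices.

At each vertex, $f^i_a/\rho$ has mean one. It is a sum of independent nonnegative variables bounded by $p^{n-1}/\rho=e^{-\delta n}/p$. By the Chernoff bound, it differs from one by more than $\omega$ with probability at most $2\exp(-pe^{\delta n/2}/3)$.

A union bound and multilinearity show that, w.h.p., $|f^i_a/\rho-1|\le\omega$ on the whole product, for all $i,a$. By (1) and (2), every trajectory satisfies $\limsup\|x(t)-u\|\le4\omega$. Lemma 1 applies.

(b) We use $r^i_a$ and $Y_i$ from Step 4 of Theorem 3, defined for any $c$. In $\mathcal B_c$, for large $n$ and $a\ne c_i$,

$$r^i_a\le\bar r:=\frac{\varepsilon/q+1/n}{p-1/n}<1.$$

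Hence $Y_i\le\bar Y_c:=\sum_{v\in\mathcal O\setminus\{c\}}\bar r^{\,\operatorname{dist}(v,c)-1}$, where dist is Hamming distance. The variable $\bar Y_c$ is independent of $\{c\in\mathcal O\}$. Since $1+(q-1)\bar r=1/p+O(1/n)$,

$$E\,\bar Y_c\le\rho\,\bar r^{-1}\bigl(1+(q-1)\bar r\bigr)^n\le Ce^{-(R_3-R)n}.$$

So the expected number of $c\in\mathcal O$ with $\bar Y_c\ge1/n$ is $o(M)$, while $|\mathcal O|\ge M/2$ w.h.p.

For any other $c\in\mathcal O$, set $\psi_i=Q^i_{c_i}/n-\sum_{a\ne c_i}Q^i_a$. By (2) and (22), $\dot\psi_i\ge-\psi_i$ in $\mathcal B_c$. Each $\psi_i$ therefore stays positive, so the trajectory remains in $\mathcal B_c$ and selects $c$. $\square$

Table 1 evaluates the three rates. When $R_2<R<R_3$, almost every optimal joint action is selected from an open set of initial values. Yet any initialization that is independent of the game misses all these sets w.h.p.

Table 1: Threshold rates for $q=2$, rounded from the formulas above.

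| $\varepsilon$ | $R_1$ (uniform initial values) | $R_2$ (best game-independent values) | $R_3$ (game-dependent values) |
|---|---|---|---|
| limit $\varepsilon\downarrow0$ | 0.1293 | 0.6931 | 0.6931 |
| 0.5 | 0.0291 | 0.1308 | 0.4055 |
| 0.9 | 0.0011 | 0.0050 | 0.0953 |

## 6. Conclusions

In a random cooperative game, the model of EAQR can handle exponentially many optimal joint actions, and the largest exponent can be computed exactly. It is $R_1$ for initial values satisfying Assumption A. It is $R_2$ for the best initial values that are independent of the game. For $\varepsilon>0$, it is $R_3$ when the initial values may use the solution. A local analysis near the optimal joint actions detects only $R_3$, and so it can greatly overestimate what is learned.

Three questions remain open. First, we have not treated rates equal to a threshold. Second, the convergence theorem does not cover $\varepsilon=0$ with initial values arbitrarily close to zero, although the lower bound does. Third, for the sampled algorithm we have proved only the large-batch lower bound of Theorem 2. When most batches contain no optimal play, the algorithm need not follow its model, and its thresholds may differ.
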